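# Learning Random Regular Languages via Alternating Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual alternating automata can be doubly exponentially smaller than deterministic ones, and the learning algorithm $AL^*$ was designed to exploit this. We ask what it gains, and what it pays, when the target is a typical DFA.

We show that residual alternation gains nothing. Over three or more letters, for almost every $n$-state DFA, no residual language is a monotone combination of the others. Yet the observation table suggests otherwise: with all experiments of length at most $t$, it has a monotone basis of only $\Theta(t)$ rows, for $t$ up to order $n^{1/3}$. Pursuing such small bases is expensive. On almost every DFA, given random counterexamples of length at most $n^{1/3}$, $AL^*$ asks $\exp(n^{1/9-o(1)})$ equivalence queries without doing noticeably better than chance, while $L^*$, $NL^*$ and $UL^*$ finish within $O(n^2)$.

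## 1 Introduction

Algorithms in the style of $L^*$ [Angluin, 1987] take the states of their hypothesis from the rows of an observation table, and differ in which rows they leave out. $L^*$ omits duplicates. $NL^*$ [Bollig *et al.*, 2009] also omits unions of other rows, and arrives at the residual automata of [Denis *et al.*, 2001]. [Angluin *et al.*, 2015] added $UL^*$, which omits intersections, and $AL^*$, which omits all monotone combinations. They also defined *residual alternating automata* (ARFAs), and showed that these may be doubly exponentially smaller than DFAs. [Berndt *et al.*, 2017] found that the output of $AL^*$ need not be residual, and gave a variant $AL^{**}$ whose output is.

These algorithms come with different guarantees. If the target has an $n$-state DFA, then $L^*$ asks at most $n$ equivalence queries, and $NL^*$ and its dual $UL^*$ ask $O(n^2)$. The bound for $AL^*$ is the number of distinct columns of the complete table, which may be exponential in $n$. In the experiments of [Angluin *et al.*, 2015] this caused little harm. On random DFAs over three letters, all four algorithms returned automata of essentially the same size, with $AL^*$ asking more queries than the rest.

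This experiment raises two questions. Can a typical DFA be compressed at all by residual alternation? And how much does it cost to try? Earlier work answers neither. Random accessible DFAs over three or more letters are almost always minimal [Bassino *et al.*, 2012], but this excludes only duplicate rows. Random DFAs have superpolynomially many columns [De Felice and Nicaud, 2013], but a learner need not visit them all.

We show that almost always not a single state can be saved (Theorem 1). The experiments that certify this have length about $\sqrt n$, and tables with much shorter experiments have very small bases (Theorem 2). We then show that $AL^*$ is misled by such bases for superpolynomially many rounds (Theorem 3). In particular, its query complexity is not polynomial in the DFA size and the counterexample length, even on average. The lower bound holds however the basis and the transition formulas are chosen, and however many membership queries are asked.

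The proof of Theorem 1 starts from the short reset words of [Chapuy and Perarnau, 2025]. From [Nicaud, 2016] it borrows the idea of shrinking the state set with some letters while keeping another letter as fresh randomness. A reset word merges all states, whereas we need words that keep a prescribed small set apart from the rest.

## 2 Random Automata and Their Tables

**Random DFAs** Fix an alphabet $\Sigma$ of $k\ge3$ letters. A *random DFA* has states $Q=\{1,\dots,n\}$ and initial state $1$. Each transition $q\sigma$ is uniform in $Q$, and each state belongs to the accepting set $F$ with probability $1/2$, all independently. We write $L$ for its language, $L_q$ for the language accepted from $q$, and $Q_0$ for the set of reachable states. The residuals of $L$ are the languages $L_q$ with $q\in Q_0$. An event holds *with high probability* (whp) if its probability tends to $1$ as $n\to\infty$. Implicit constants may depend on $k$.

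For $K\subseteq Q$ and a word $w$, let $Kw=\{qw\mid q\in K\}$ and $Kw^{-1}=\{q\mid qw\in K\}$. The *classes* of $w$ are the sets $\{x\}w^{-1}$ for $x\in Qw$, and its *rank* is $|Qw|$.

**Alternating automata** In an alternating automaton (AFA), the initial condition and the transitions are monotone Boolean formulas over the states. An AFA for $L$ is an ARFA if every state accepts a residual of $L$.

**Rows, columns and witnesses** We identify a row of an observation table with the state its string reaches. The *column* of an experiment $e$ is $C_e=Fe^{-1}$, so $C_{we}=C_ew^{-1}$.

Let $E$ be a set of experiments. By the criterion in [Angluin *et al.*, 2015, Claim 2], row $q$ is a monotone combination of the rows $P$ over $E$ iff $P$ meets every set $C_e\setminus C_f$, with $e,f\in E$, that contains $q$. We allow the constants true and false in combinations. This convention concerns only the all-0 and all-1 rows, and affects none of the results.

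**Definition 1.** *A* witness *for $p\in P$ is a pair of words $(e,f)$ with $P\cap(C_e\setminus C_f)=\{p\}$. The set $P$ is* A-minimal *over $E$ if each of its members has a witness in $E\times E$, that is, if none is a monotone combination of the others.*

**Probabilistic tools** We use the following known facts.

- **(F1)** A random DFA over at least two letters whp has a set of states, its *core*, each of which is reachable from every state by a word of length $O(\ln n)$. The core has more than $0.79n$ states, and more than $0.94n$ if there are at least three letters [Grusho, 1973; Addario-Berry *et al.*, 2020].
- **(F2)** A random DFA over two letters whp has a word of rank $1$ and length $O(\sqrt n\ln n)$ [Chapuy and Perarnau, 2025].
- **(F3)** Whp every class of every letter has at most $\Delta=\lceil2\ln n/\ln\ln n\rceil$ states, since $kn/\Delta!\to0$.
- **(F4)** If events $A_1,\dots,A_m$ are determined by independent variables, and each variable is used by at most $d$ events, then $\Pr[\bigcap_i A_i]\le\prod_i\Pr[A_i]^{1/d}$ [Finner, 1992].

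We often reveal a transition only when a path needs it. A *collision* occurs when a newly revealed transition, or a newly drawn starting state, hits a state seen before.

**Claim 1.** *Whp, for every integer $\ell\ge\ln n$, every class of every word of length at most $\ell$ has $O(\ell^3)$ states.*

*Proof.* Fix such a word. Draw $r=\lceil(3+2\ln k)\ell\rceil$ independent uniform states, and follow the word from each in turn. Each path meets the earlier ones with conditional probability at most $\theta=r(\ell+1)^2/n$. So all paths end together with probability at most $\theta^{r-1}$.

In an automaton where the word has a class of size at least $3\theta n$, they end together with probability at least $(3\theta)^r$. Hence such a class exists with probability at most $3^{-r}/\theta\le n3^{-r}$. The sum over the at most $k^{2\ell}$ words, and then over $\ell\ge\ln n$, tends to $0$. □

## 3 Residual Alternating Automata for Random DFAs

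**Theorem 1.** *Whp, for every state $y$ there are words $e,f$ of length at most $\sqrt n\ln^3n$ with $C_e\setminus C_f=\{y\}$. Consequently, the smallest* ARFA *for $L$ has exactly $|Q_0|$ states, as does the minimal* DFA.

Fix three distinct letters $a,b,c$. Let $G$ be the core of the automaton restricted to $\{a,b\}$, and let $\varepsilon=1/1000$. We first find one small nonempty column. From it we obtain a small column around every state.

### 3.1 Finding a Small Column

Both steps try many words that contain a factor $b^ic$. The next claim makes these attempts independent enough for (F4). Given $R$, call $x$ an *ancestor* of $z$ if $xb^i=z$ for some $0\le i\le R$.

**Claim 2.** *Fix $0<\delta<1/10$, and let $R=\lfloor n^\delta\rfloor$ and $d=\lceil1/\delta\rceil$. Whp the $b$-transitions have the following properties.*

1. *Every state has at most $R^5$ ancestors.*
2. *With these transitions fixed, let $Y$ be any random set such that $\Pr[T\subseteq Y]\le R^{-10|T|}$ for all $T\subseteq Q$. With probability $1-O(1/R)$, no state lies in more than $d$ of the sets $Yb,Yb^2,\dots,Yb^R$.*

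*Proof.* The first part follows from Claim 1.

The expected number of states $x$ for which $x,xb,\dots,xb^R$ has a repetition is at most $(R+1)^2$. So whp there are at most $R^3$ of them, and then $Y$ avoids them all with probability at least $1-R^{-7}$. In that case, a state lying in $d+1$ of the sets has $d+1$ distinct ancestors in $Y$. The probability that some state does is at most $n(R^5R^{-10})^{d+1}=O(1/R)$. □

**Claim 3.** *Whp there is a word $e$ of length $O(\sqrt n\ln^2n)$ such that $C_e$ meets $G$ and $|C_e|\le n^{2\varepsilon}$.*

*Proof.* Fix a positive integer $M$, and take $\delta=\varepsilon/20$ in Claim 2. Fix $a$- and $b$-transitions satisfying (F1)–(F3) and Claim 2, and fix $F$ with $n/3\le|F|\le2n/3$. The probabilities below are over the $c$-transitions.

*Scales.* A *scale* is a power of two $h$ with $4M\le h\le8Mn^{1-\varepsilon}$. Let $u_h$ be the longest prefix of the word in (F2) that has rank at least $h$. Put $X=Qu_h$ and $s=|X|$, suppressing $h$ from the notation. One letter divides the rank by at most $\Delta$, so
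$$h\le s\le\Delta h\le n^{1-\varepsilon/2}\le nR^{-10}.$$
At least half of the states $x\in X$ have a class $\{x\}u_h^{-1}$ of size at most $2n/s$. Divide these states into $M$ *groups*, each of size at least $s/(4M)$.

Reveal $c$ on $X$, and put $Y=Xc$. Then $\Pr[T\subseteq Y]\le(s/n)^{|T|}$, so Claim 2 applies. Call $x\in X$ *free* if $xc$ is not an ancestor of a state of $X$, and no other $x'\in X$ has $x'cb^R=xcb^R$. A given $x$ fails to be free with probability at most $2sR^5/n\le2R^{-5}$.

By Markov's inequality and a union bound over the $O(\ln n)$ scales, whp at every scale half of each group is free and no state lies in more than $d$ of the sets $Yb^i$.

*One step.* Let $K$ be either $F$ or a class of one of the chosen prefixes, and suppose that $n^\varepsilon<|K|\le2n/3$. There are $O(n\ln n)$ such sets, and they do not depend on $c$. Put $\mu=|K|/n$, and take the scale with $4M/\mu\le h<8M/\mu$. Each group then has at least $1/\mu$ members, whose classes have size at most $|K|/2$. Also $s\mu\le8M\Delta$.

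We show that whp, for every such $K$ and every group at its scale,

> (∗) for some $1\le i\le R$, the set $K(u_hcb^ic)^{-1}$ is the class of a member of the group.

The number of states of $X$ that $c$ maps into $K$ is binomial with mean $O(\Delta)$. It is therefore at most $\ln^2n$, except with probability $n^{-\omega(1)}$. Condition on values of $c$ on $X$ for which this bound and the two properties above hold. Discard the at most $d\ln^2n$ indices $i$ for which $Yb^i$ contains one of these states. At least $R/2$ indices remain.

A remaining index $i$ *succeeds* if $c$ maps exactly one state of $Yb^i$ into $K$, and this state is $xcb^i$ for a free member $x$ of the group. Success gives (∗). It depends only on the values of $c$ on $Yb^i\setminus X$, which are still independent and uniform. For free $x$, the states $xcb^i$ are distinct and lie outside $X$. So $i$ succeeds with probability at least
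$$\frac1{2\mu}\,\mu(1-\mu)^s\ \ge\ \tfrac12\exp(-2s\mu)\ \ge\ \tfrac12\exp(-16M\Delta)\ =\ n^{-o(1)}.$$
By (F4), all remaining indices fail with probability at most $\exp(-Rn^{-o(1)})$. A union bound over $K$ and the groups proves (∗).

*Iteration.* Start with the column $F$. If $K$ is a column, then (∗) gives $M$ disjoint nonempty columns of at most half its size. If one of them has more than $n^\varepsilon$ states, continue from it. After at most $\log_2n$ steps we have $M$ disjoint nonempty columns of size at most $n^\varepsilon$. Their words have length $O(\sqrt n\ln^2n)$, with a constant independent of $M$.

This procedure inspects $c$ only on the sets $X$ and $Yb^i$ of the various scales, which contain $o(n)$ states in total. So $c$ is still unrevealed on at least $n/2$ states of $G$. With probability at least $1-\exp(-M/2)$, it maps one of them into one of our $M$ columns, say $K$. Then $Kc^{-1}$ is a column that meets $G$. By (F3) for the letter $c$, whp it has at most $\Delta n^\varepsilon\le n^{2\varepsilon}$ states. Since $M$ was arbitrary, the claim follows. □

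### 3.2 Isolating a State

Let $j=\lfloor n^{1/8}\rfloor$ and $I=Qa^j$.

**Claim 4.** *Whp $|I|\le n^{19/20}$.*

*Proof.* Draw $s=\lceil n/j\rceil$ uniform states, and follow $a$ from each until a collision. The set $V$ of states seen is the union of their orbits. Once $\sqrt{sn}$ states have been seen, each step collides with probability at least $\sqrt{s/n}$. Hence $\mathbb E|V|=O(\sqrt{sn})$.

A state of $I$ either lies on an $a$-cycle of length at most $j$, or is in the orbit of at least $j$ states. The expected number of states of the first kind is at most $j$. Given the automaton, a state of the second kind belongs to $V$ with probability at least $1/2$. Thus $\mathbb E|I|\le j+2\,\mathbb E|V|=O(n^{15/16})$, and Markov's inequality applies. □

Say that a letter $\sigma$ is *good* for $y$ if $y,y\sigma,\dots,y\sigma^{2j}$ are distinct. A *$\sigma$-partner* of $y$ is a state $x\ne y$ with $x\sigma^{2j}=y\sigma^{2j}$.

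**Claim 5.** *Whp the following holds for every $y$ for which $a$ is good, and every set $K$ of at most $n^{2\varepsilon}$ states that meets $G$. There is a word $w$ of length $O(j)$ such that $Kw^{-1}$ contains $y$, and otherwise only $a$-partners of $y$.*

*Proof.* Take $\delta=1/200$ in Claim 2. Given its size, $I$ is a uniformly random set independent of $b$, and whp $|I|/n\le R^{-10}$. So whp no state lies in more than $d$ of the sets $Ib^i$.

Call $x\in I$ *solitary* if no other state of $I$ has the same image under $b^R$. The expected fraction of $I$ that is not solitary is at most $R^{-5}$. So whp at least half of $I$ is solitary.

Given $b$ and $I$, the distribution of the map $a$ is invariant under conjugation by a uniformly random permutation of $I$, extended by the identity. If $a$ is good for $y$, then $ya^j,\dots,ya^{2j}$ are distinct members of $I$. The permutation sends none of them to a solitary state with probability at most $2^{-j}$. Hence whp, for every $y$ for which $a$ is good, there is $j'\in[j,2j]$ such that $ya^{j'}$ is solitary.

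Fix $a$- and $b$-transitions that have these properties and satisfy (F1) and Claim 1. Fix $K$ and a solitary state $x$. For each state $z$, choose $v_z\in\{a,b\}^*$ of length $O(\ln n)$ with $zv_z\in K$. The set $D_z=Kv_z^{-1}$ contains $z$ and has $O(n^{2\varepsilon}\ln^3n)$ states.

An index $1\le i\le R$ *succeeds* if, for $z=xb^ic$, the letter $c$ maps no state of $Ib^i\setminus\{xb^i\}$ into $D_z$. Conditioning on $z$ shows that $i$ fails with probability at most $|I|\max_z|D_z|/n\le1/2$. Success depends only on the values of $c$ on $Ib^i$. So by (F4), all indices fail with probability at most $2^{-R/d}$. There are only $\exp(O(n^{1/500}\ln n))$ pairs $(K,x)$, so whp each has a successful index.

Finally, take $x=ya^{j'}$, a successful index $i$, and $w=a^{j'}b^icv_z$ with $z=xb^ic$. Since $Qa^{j'}\subseteq I$, we have $qw\in K$ iff $qa^{j'}b^i=xb^i$. Since $x$ is solitary, this holds iff $qa^{j'}=ya^{j'}$. □

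**Claim 6.** *Whp, for every state $y$, two of the letters $a,b,c$ are good for $y$ and give $y$ no common partner.*

*Proof.* Let $p=(6j+3)^2/n=O(n^{-3/4})$. Mark up to three distinct states as seen, and follow one letter for $2j$ steps from each. At least $i$ collisions occur with probability at most $p^i$. One collision is needed for the letter not to be good for $y$, or for a given state to be a partner. Two are needed for two given states to be partners. Different letters are independent.

If the claim fails at $y$, one of the following occurs.

- Two letters are not good. This has probability $O(p^2)$.
- One letter is not good, and the other two have a common partner. This has probability $O(np^3)$.
- One state is a partner for all three letters. This has probability at most $np^3$.
- The three pairs of letters have three distinct common partners. This has probability at most $n^3p^6$.

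Each bound is $O(n^{-5/4})$, so we may sum over $y$. □

*Proof of Theorem 1.* By symmetry, Claims 3 and 5 hold for all six orderings of $a,b,c$. Exchanging $F$ and $Q\setminus F$ shows that Claim 3 also holds for complements of columns.

Given $y$, take the two letters $\sigma,\tau$ of Claim 6. Apply Claim 5, with $\sigma$ in the role of $a$, to the small column from Claim 3. This gives a column $C_e$ consisting of $y$ and some of its $\sigma$-partners. Apply it, with $\tau$ in the role of $a$, to a small complement of a column. This gives $f$ such that $Q\setminus C_f$ consists of $y$ and some of its $\tau$-partners. Hence $C_e\setminus C_f=\{y\}$, and both words have length $O(\sqrt n\ln^2n)$.

It follows that the languages $L_y$ are distinct, and that none is a monotone combination of the others. Now consider an ARFA for $L$ and a state $y\in Q_0$. Reading a word that leads to $y$ turns the initial condition of the ARFA into a monotone formula over its states. So $L_y$ is a monotone combination of the languages of these states. They are all residuals, so one of them is $L_y$. Thus the ARFA has at least $|Q_0|$ states. The reachable part of the DFA attains this bound. □

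## 4 Learning Random DFAs

### 4.1 Bases for Short Experiments

Let $\beta(t)$ be the smallest size of a set $P\subseteq Q_0$ such that every row in $Q_0$ is a monotone combination of $P$, over all experiments of length at most $t$. By Theorem 1, whp $\beta(t)=|Q_0|>0.94n$ for $t\ge\sqrt n\ln^3n$. For shorter experiments the basis is far smaller.

**Theorem 2.** *There is a constant $\gamma>0$ such that whp $\beta(t)=\Theta(t)$, uniformly for $1\le t\le\gamma n^{1/3}$.*

*Proof.* Let $T=\lfloor\gamma n^{1/3}\rfloor$ and $r=\lceil1000(T+1)\ln k\rceil$. Choose $\gamma$ so that $r(2T+1)^2/n\le1/5$ for large $n$.

Fix distinct words $e,f$ of length at most $T$. Draw $r$ uniform states, and follow both words from each in turn. With conditional probability at least $4/5$ a draw has no collision, and then its two paths end at distinct new states. So each draw lies in $C_e\setminus C_f$ with conditional probability at least $1/5$. By Hoeffding's inequality, the probability that at most $r/6$ draws do so is at most $\exp(-r/450)$.

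In an automaton with $|C_e\setminus C_f|<n/8$, the same event has probability at least $1/4$, by Markov's inequality. Hence
$$\Pr\big[\,|C_e\setminus C_f|<n/8\,\big]\le4\exp(-r/450).$$
Sum over the at most $k^{2T+2}$ pairs and use $|Q_0|>0.94n$. Whp every such difference contains at least $n/20$ reachable states.

For $t\le T$, a random choice of $O(t)$ reachable states then meets all of the at most $k^{2t+2}$ differences with positive probability. Such a set is a basis. Conversely, a basis must distinguish at least $k^t$ columns, so it has at least $t\log_2k$ rows. □

### 4.2 The Cost of a Minimal Basis

Only two features of $AL^*$ matter for the lower bound.

**Definition 2.** *A learner* keeps a minimal basis *if, until its first successful equivalence query,*

1. *each of its experiments is the empty word or a suffix of a counterexample, and*
2. *each hypothesis is an* AFA *with at most $|P|+1$ states, for some set of rows $P$ that is A-minimal over the current experiments.*

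The extra state lets the learner retain the row of the empty word. Both $AL^*$ and $AL^{**}$ keep a minimal basis.

Let $\mathcal D_t$ be the distribution that picks a length uniformly from $\{0,\dots,t\}$ and then a uniform word of that length. The *$\mathcal D_t$-teacher* draws from $\mathcal D_t$ conditioned on being a counterexample, and answers arbitrarily if all counterexamples are longer than $t$. For the rest of this section, let
$$\lambda=\min(t,\ n/t^2),\qquad \kappa=\lceil\lambda^{1/3}/\ln^2n\rceil,$$
and assume $\lambda\ge\ln^{10}n$. Equivalently, $\ln^{10}n\le t\le\sqrt n/\ln^5n$.

We show that random experiments support only small A-minimal sets, and that automata of that size cannot approximate $L$. The *head* of a word is its prefix of length $6\kappa$, or the whole word if it is shorter.

**Claim 7.** *Let $W$ be a fixed set of at most $\exp(2\kappa)$ words of length at most $t$, with distinct heads. Whp every set of rows that is A-minimal over a subset of $W$ has size $O(\lambda/\ln^2n)$.*

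*Proof.* Let $g=\lceil5\ln n\rceil$. A *test* is a list $e_1,f_1,\dots,e_g,f_g$ of distinct words of $W$. A state *passes* the test if it lies in none of the sets $C_{e_i}\setminus C_{f_i}$. We first show that whp every test is passed by only $O(g^3\kappa^3)$ states.

Fix a test and draw $r=5g\kappa$ uniform states. From each in turn, follow the $2g$ heads, abandoning the draw at its first collision. Call the draw *clean* if it has no collision. A draw is not clean with conditional probability at most $\theta=r(12g\kappa+1)^2/n$.

Next, for each clean draw and each $i\le g$, follow $e_i$ and $f_i$ to their ends, abandoning this pair at its first collision. The heads are distinct, and every exploration stops on meeting a state seen before. So each unfinished word resumes at its own state, which has no revealed outgoing transition. A collision has conditional probability at most
$$2t\cdot r(2gt+1)/n=O(g^2\kappa/\lambda)=o(1).$$
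If there is none, the two paths end at distinct states whose membership in $F$ is unrevealed, and we now reveal it. So with conditional probability at least $1/5$, this pair shows that the draw lies in $C_{e_i}\setminus C_{f_i}$.

Since $(4/5)^g\le1/n\le\theta$, all $r$ draws pass with probability at most $(\theta+(4/5)^g)^r\le(2\theta)^r$. If $Z$ is the number of states that pass, this probability equals $\mathbb E[(Z/n)^r]$. Hence $\Pr[Z\ge6\theta n]\le3^{-5g\kappa}$. There are at most $\exp(4g\kappa)$ tests, and $\theta n=O(g^3\kappa^3)$, which gives the stated bound.

Now let $P$ be A-minimal, and choose a witness $(e_p,f_p)$ for each $p\in P$. Distinct states have distinct witnesses. If some $g$ witnesses use $2g$ distinct words, they form a test passed by $|P|-g$ states, and so $|P|=O(g^3\kappa^3)$.

Otherwise, a maximal family of pairwise disjoint witnesses uses fewer than $2g$ words, and every witness uses one of these words. So there is a set $P'\subseteq P$ of size at least $|P|/(4g)$ whose witnesses share their first word or share their second word. If they share the first, then $C_{f_p}\cap P'=P'\setminus\{p\}$ for each $p\in P'$. If they share the second, then $C_{e_p}\cap P'=\{p\}$ for each $p\in P'$.

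In either case, if $|P'|\ge2g$, the unshared words of $2g$ members form a test passed by the rest of $P'$. Therefore $|P|=O(g^4\kappa^3)=O(\lambda/\ln^2n)$. □

The next proof uses the familiar view of an AFA as passing one bit per state from a suffix to a prefix.

**Claim 8.** *Let $B=O(\lambda/\ln^2n)$. Whp every* AFA *with at most $B$ states disagrees with $L$ with probability at least $1/2-o(1)$ under $\mathcal D_t$.*

*Proof.* Choose $m=k^h$ with $\lambda/(k\ln n)<m\le\lambda/\ln n$. Follow all words of length $h$ from the initial state. Since $m\le n^{1/3}$, whp there is no collision, and we obtain a tree with $m$ leaves. Condition on this tree.

Fix a constant $\eta>0$ and a length $\ell\in[2m,t]$. For $v\in\Sigma^{\ell-h}$, let $y_v\in\{\pm1\}^m$ record which leaves accept $v$. Let $p_\ell$ be the fraction of pairs $(v,v')$ with $\langle y_v,y_{v'}\rangle>\eta m$.

A fraction at most $2^{-m}$ of the pairs have $v=v'$. For any other pair, follow both words from each leaf in turn, abandoning the leaf at its first collision. A leaf has a collision with conditional probability $O(mt^2/n)=o(1)$. So more than $\eta m/2$ leaves do with probability $\exp(-\Omega(m))$. The remaining leaves contribute independent uniform signs to $\langle y_v,y_{v'}\rangle$.

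Hoeffding's inequality now gives $\mathbb E\,p_\ell\le\exp(-\Omega(m))$. Since $m\ge\ln^9n/k$, Markov's inequality shows that whp $p_\ell\le\exp(-\Omega(m))$ for all these lengths at once.

Consider any AFA with at most $B$ states. Partition $\Sigma^{\ell-h}$ into at most $2^B$ cells, according to which of its states accept $v$. For a cell $S$, let $\pi_S$ be its probability and $\bar y_S$ the average of $y_v$ over it. Averaging inner products over $S\times S$ gives
$$\|\bar y_S\|^2/m\ \le\ \eta+\min(1,\,p_\ell/\pi_S^2)\ \le\ \eta+\sqrt{p_\ell}/\pi_S .$$

The answers of the AFA on the words $uv$, for $u\in\Sigma^h$, form a vector $z_S\in\{\pm1\}^m$ that depends only on the cell of $v$. Its correlation with $L$ at length $\ell$ is $\rho=\sum_S\pi_S\langle z_S,\bar y_S\rangle/m$. By the Cauchy–Schwarz inequality and $B=o(m)$,
$$\rho^2\ \le\ \sum_S\pi_S\|\bar y_S\|^2/m\ \le\ \eta+2^B\sqrt{p_\ell}\ =\ \eta+o(1).$$
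The error at length $\ell$ is $(1-\rho)/2$. Lengths below $2m$ have probability $o(1)$ under $\mathcal D_t$, and $\eta$ was arbitrary. □

**Theorem 3.** *Let $\ln^{10}n\le t\le\sqrt n/\ln^5n$. Run any learner that keeps a minimal basis, in particular $AL^*$, on a random* DFA *with the $\mathcal D_t$-teacher. Whp each of its first $\exp(\lambda^{1/3}/\ln^2n)$ hypotheses has error at least $1/2-o(1)$ under $\mathcal D_t$. This number of equivalence queries is superpolynomial in $n$, and is $\exp(n^{1/9-o(1)})$ for $t=\lfloor n^{1/3}\rfloor$.*

*Proof.* Draw words $w_1,w_2,\dots$ from $\mathcal D_t$, independently of each other and of the automaton. Implement the teacher by scanning forward in this sequence to the next counterexample. Let $N=\lceil\exp(\kappa)\rceil$, and let $W$ be the set of suffixes of $w_1,\dots,w_{4N}$.

There are at most $4N(t+1)\le\exp(2\kappa)$ starting positions. Two factors of length $6\kappa$ at different positions agree with probability $k^{-6\kappa}$, even if they overlap. Since $\exp(4\kappa)k^{-6\kappa}\to0$, whp the words of $W$ have distinct heads.

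By Claims 7 and 8, whp every hypothesis proposed before these $4N$ words are used up has $O(\lambda/\ln^2n)$ states, and hence error at least $1/2-o(1)$.

Whenever the current hypothesis has error at least $1/3$, the next word scanned is a counterexample with conditional probability at least $1/3$. So the probability that $4N$ words are scanned against such hypotheses and yield fewer than $N$ counterexamples is $o(1)$. The theorem follows. □

## 5 Discussion

On a random DFA, each row that $AL^*$ leaves out as a combination of other residuals is left out because of an identity that holds in the table and fails in the language. Claim 7 shows that random experiments refute these identities very slowly. This suggests running $L^*$ alongside $AL^*$ when nothing is known about the target.

The bounds are asymptotic and do not conflict with the experiments of [Angluin *et al.*, 2015]. Those used DFAs with at most 100 states and counterexamples of length up to $n+2$, outside the range of Theorem 3. We do not know how $AL^*$ scales at that length. We have also located the point where $\beta(t)$ reaches $|Q_0|$ only between orders $n^{1/3}$ and $\sqrt n\ln^3n$. The same two exponents appear in the bounds of [Chapuy and Perarnau, 2025] for reset words.

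The proof of Theorem 3 works unchanged over two letters. It also covers learners that allow negation, an extension suggested by [Angluin *et al.*, 2015]: a set that is minimal for Boolean combinations is A-minimal, and Claim 8 does not use monotonicity.

Theorem 1 does use the third letter. Suppose $\Sigma=\{a,b\}$, a rejecting state $y$ has the same two successors as an accepting state $z$, and rejecting states $x,x'$ satisfy $xa=ya$ and $x'b=yb$. Then
$$L_y=L_z\cap(L_x\cup L_{x'}).$$
The expected number of such configurations tends to a positive constant, so we do not expect the exact statement to hold for two letters. How many states can be saved in that case, or by residual automata with negation, remains open.
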